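# EXACT RATE OF CONVERGENCE FOR THE NUMBER OF DISTINCT OBSERVATIONS UNDER A MIXTURE OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K_n$ count the distinct values among $n$ observations from a Dirichlet process whose base distribution is continuous and whose total mass has distribution $\gamma$. For every continuous $\gamma$ and every $n\ge3$, we determine the Kolmogorov distance between the law of $K_n/\log n$ and $\gamma$ up to absolute constant factors. It is comparable to the sum of a bias term and a second modulus of smoothness, and neither can be omitted. If $\gamma$ has a bounded density and a finite $p$-th moment, $p>0$, the distance is $o(\log^{-p/(2p+1)}n)$. This is best possible, and we find the exact worst-case asymptotic constant under given bounds on the density and the moment. In particular, the optimal exponent under the assumptions of Yamato (2012) is $2/5$ rather than $1/3$. We also characterize the continuous $\gamma$ for which the distance is $O(1/\log n)$.

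*Key Words and Phrases:* Converse inequality, Ewens sampling formula, Kolmogorov distance, mixture of Dirichlet processes, modulus of smoothness.

## 1. Introduction

Let $\theta$ be a random variable with distribution $\gamma$ on $(0,\infty)$ and distribution function $F$. Conditionally on $\theta$, draw a sample of size $n$ from a random distribution governed by the Dirichlet process $\mathcal D(\theta G_0)$, where $G_0$ is continuous. This is the mixture of Dirichlet processes of Antoniak (1974). Write $K_n$ for the number of distinct values in the sample, and $P_t$, $E_t$ for probability and expectation given $\theta=t$. Then

$$P_t(K_n=k)=\begin{bmatrix}n\\k\end{bmatrix}\frac{t^k}{t(t+1)\cdots(t+n-1)}\qquad(k=1,\dots,n),\tag{1}$$

where the coefficient is the unsigned Stirling number of the first kind. Equivalently, under $P_t$, $K_n-1$ is a sum of independent Bernoulli variables with means $\pi_j(t)=t/(t+j)$, $1\le j\le n-1$. Since $K_n/\log n\to\theta$ almost surely (Korwar and Hollander (1973)), it is natural to study

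$$\Delta_n=\Delta_n(\gamma)=\sup_x|F_n(x)-F(x)|,\qquad F_n(x)=P\Big(\frac{K_n}{\log n}\le x\Big).$$

Yamato (2012) proved $\Delta_n=O(\log^{-1/3}n)$ when $\gamma$ has a bounded density and $E\theta^{-1}$ and $E\theta^2$ are finite, and raised the problem of a better rate. For non-random $\theta$, see Yamato (2013) for Edgeworth expansions and Tsukuda (2019) for normal approximation bounds. We also recall a sequel by Yamato and Kondo on expansions for the mixture, which we have not been able to consult. We therefore claim no priority for the bare upper bound $O(\log^{-2/5}n)$, or for upper bounds for smooth densities.

Related problems have been studied for other models. Adell and de la Cal (1993, 1994) treated normalized Poisson mixtures and found the exact order for gamma mixing distributions. Dolera and Favaro (2020a) gave a sufficient condition for the optimal rate for binomial mixtures. Dolera and Favaro (2020b) proved a Berry–Esseen bound for the Ewens–Pitman model with positive discount parameter.

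Two features shape the present problem. Unlike a normalized Poisson or binomial count, $K_n/\log n$ is conditionally biased, and for large $\theta$ the bias exceeds the standard deviation. Also, $\theta$ is unbounded, so the worst error may occur at points which move to infinity with $n$.

Our purpose is to find the exact order of $\Delta_n$ for every continuous $\gamma$, with no density or moment assumption. We then find the optimal exponent and the worst-case constant for bounded densities with a finite moment, and a necessary and sufficient condition for the rate $1/\log n$.

## 2. Rate of convergence of $K_n/\log n$

Let $n\ge3$ and $L=\log n$. For $x>0$ put

$$\lambda(x)=\log\frac{n(1+x)}{n+x},\qquad d(x)=\frac{1+x\lambda(x)}{L},\qquad\sigma(x)=\sqrt{\frac xL}.$$

The length $d(x)$ accounts for the lattice spacing and the bias of $K_n/L$ given $\theta=x$, and $\sigma(x)$ accounts for its fluctuation. Define

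$$A_n=\sup_{x>0}\{F(x)-F(x-d(x))\},\qquad B_n=\sup_{x>0}\ \sup_{0\le h\le\sigma(x)}|F(x+h)-2F(x)+F(x-h)|,$$

where $F=0$ on $(-\infty,0]$. Apart from the treatment of the origin, $B_n$ is the second modulus of Ditzian and Totik (1987) with step weight $\sqrt x$. The standard normal distribution function and density are denoted by $\Phi$ and $\phi$.

In Subsection 2.1 we express $F_n$ as an average of $F$ (Lemma 2.4). Subsection 2.2 gives an upper bound for $\Delta_n$ (Lemma 2.5), and Subsection 2.3 gives the matching lower bound (Lemmas 2.6 and 2.7). Together they prove our main result.

**Proposition 2.1.** *There is an absolute constant $C$ such that, for every continuous distribution $\gamma$ on $(0,\infty)$ and every $n\ge3$,*

$$C^{-1}(A_n+B_n)\le\Delta_n\le C(A_n+B_n).\tag{2}$$

The next two results are proved in Subsections 2.4 and 2.5.

**Proposition 2.2.** *Let $p>0$.*

(i) *Let $M>0$, $R_0=M^{-p}/(p+1)$ and $R>R_0$. Let $\mathcal G$ be the class of distributions on $(0,\infty)$ with a density bounded by $M$ and with $E\theta^p\le R$. Then*

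$$\lim_{n\to\infty}(\log n)^{\frac p{2p+1}}\sup_{\gamma\in\mathcal G}\Delta_n(\gamma)=\{M^{2p}(R-R_0)\}^{\frac1{2p+1}}\ \max_{w>0}\ w^{-\frac1{2p+1}}\int_0^w(1-\Phi(s))\,ds.\tag{3}$$

(ii) *For each fixed $\gamma$ with a bounded density and $E\theta^p<\infty$, we have $\Delta_n=o(\log^{-p/(2p+1)}n)$.*

(iii) *For every positive sequence $\varepsilon_n\to0$ there is a distribution $\gamma$ on $[1,\infty)$, with a bounded density and $E\theta^p<\infty$, such that $\limsup_n\varepsilon_n^{-1}(\log n)^{p/(2p+1)}\Delta_n=\infty$.*

Thus the assumptions of Yamato (2012) give $o(\log^{-2/5}n)$ and nothing better, and the condition on $E\theta^{-1}$ is not needed.

**Corollary 2.3.** *Let $\gamma$ be continuous. Then $\liminf_n\Delta_n\log n>0$. Moreover, $\Delta_n=O(1/\log n)$ if and only if $\gamma$ has a density $f$, locally Lipschitz on $(0,\infty)$, such that*

$$\{1+x\log(1+x)\}f(x),\qquad xf'(x),\qquad\{1-F(x)\}\log(1+x)\tag{4}$$

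*are essentially bounded on $(0,\infty)$.*

From now on $\gamma$ is continuous unless stated otherwise. In Subsections 2.1–2.3, $C$ denotes an absolute constant whose value may change from line to line.

### 2.1. $K_n$ and order statistics

#### 2.1.1. Conditional mean and tails

Put

$$\beta(x)=\frac{d(x)}{\sigma(x)},\qquad r(x)=x-\frac{x\lambda(x)}L=\frac1L\int_1^n\frac{x}{x+v}\,dv.$$

Then $r$ is increasing, $0<r(x)<x$, and $x-d(x)=r(x)-1/L$. The function $\lambda$ is increasing and concave, with

$$\lambda(0)=0,\qquad\lambda(1)>2/5,\qquad\lambda(\sqrt n)=L/2,\qquad\lambda(x)\le\min\{L,\log(1+x)\}.$$

Hence $d$ is increasing, and

$$d(2x)\le4d(x),\qquad\tfrac14\le\beta(y)/\beta(x)\le4\quad(x/2\le y\le2x),\tag{5}$$

$$\beta(x)\ge\max\{(xL)^{-1/2},\tfrac25L^{-1/2}\},\qquad r(x)\ge\tfrac12\min\{x,\sqrt n\}.\tag{6}$$

We also have

$$1/\beta(r(x))\le5+4/\beta(x).\tag{7}$$

For $x\le\sqrt n$ this follows from (5) and (6). For $x>\sqrt n$, the point $y=r(x)\ge\sqrt n/2$ satisfies $\lambda(y)\ge L/4$, so $\beta(y)\ge\sqrt{yL}/4\ge1/5$.

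The conditional mean $\mu(t)=E_tK_n=1+\sum_{j=1}^{n-1}\pi_j(t)$ is increasing and concave. Comparing the sum with the integral gives

$$Lr(t)+1\le\mu(t)\le Lr(t)+2,\qquad|\mu(t)-tL|\le2Ld(t).\tag{8}$$

The Bernoulli representation gives $E_te^{zK_n}\le\exp\{(e^z-1)\mu(t)\}$ for real $z$, and hence the Chernoff bounds

$$\begin{aligned}P_t(K_n\ge y)&\le e^{-(y-\mu(t))^2/(2y)}&&(y\ge\mu(t)),\\ P_t(K_n\le y)&\le e^{-(\mu(t)-y)^2/(2\mu(t))}&&(0\le y\le\mu(t)).\end{aligned}\tag{9}$$

Differentiating (1) gives

$$\frac{\partial}{\partial t}\log P_t(K_n=j)=\frac{j-\mu(t)}t\qquad(1\le j\le n).\tag{10}$$

Finally, put $\omega=\sup_y\gamma([y,y+1/L])$. Then $\omega\le A_n$, and every interval $I$ satisfies

$$\gamma(I)\le\omega(1+L|I|).\tag{11}$$

#### 2.1.2. $K_n$ and $T_k$

Let $Y_1,\dots,Y_{n-1}$ be independent with $P(Y_j\le t)=\pi_j(t)$, and let $T_1<\dots<T_{n-1}$ be their order statistics. Under $P_t$, $K_n$ has the law of $1+\#\{j:Y_j\le t\}$. Therefore

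$$P_t(K_n\le k)=P(T_k>t),\qquad P(K_n\le k)=EF(T_k)\qquad(1\le k\le n-1).$$

This is the counterpart of the gamma representation of Poisson mixtures used by Adell and de la Cal (1993, 1994).

Fix $x$ with $\beta=\beta(x)\le1/9$, and write $\sigma=\sigma(x)$, $N=xL$ and $k=\lfloor N\rfloor$. Then $L\sigma=x/\sigma=\sqrt N\ge9$ and $Ld(x)=\beta\sqrt N\ge1$. By (5) and (8),

$$|\mu(x+s\sigma)-k-s\sqrt N|\le9\beta\sqrt N\le\sqrt N\qquad(-\sqrt N<s\le\sqrt N).\tag{12}$$

In particular $1\le k<\mu(2x)<n$, so we may define $S_x=(T_k-x)/\sigma$.

*Tails of $S_x$.* By (12) and monotonicity, $\mu(v)\ge k+\sqrt N$ for $v\ge x+2\sigma$, and $\mu(v)\le k-\sqrt N$ for $v\le x-2\sigma$. Integrate (10) over these ranges and sum over $j\le k$ and over $j>k$, respectively. For $s\ge2$ this gives

$$P(S_x>s)\le\Big(\frac{\sqrt N+2}{\sqrt N+s}\Big)^{\sqrt N}\le\Big(1+\frac{s-2}{18}\Big)^{-9},\qquad P(S_x\le-s)\le\Big(\frac{(\sqrt N-s)_+}{\sqrt N-2}\Big)^{\sqrt N}\le e^{2-s}.$$

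Thus $ES_x^4\le C$.

*Mean of $S_x$.* Let $T_i^{(j)}$ be the $i$-th order statistic after $Y_j$ is deleted, with $T_0^{(j)}=0$ and $T_{n-1}^{(j)}=\infty$. By independence, $E\pi_j(T_i^{(j)})$ is the probability that $Y_j$ has rank at most $i$. These probabilities sum over $j$ to $i$. Since $T_{k-1}^{(j)}\le T_k\le T_k^{(j)}$, we obtain

$$k\le E\mu(T_k)\le k+1.$$

For all $t>0$,

$$0\le\mu(x)+\mu'(x)(t-x)-\mu(t)=\sum_{j=1}^{n-1}\frac{j(t-x)^2}{(x+j)^2(t+j)}\le\frac{(t-x)^2}x.$$

Put $t=T_k$, take expectations and use (12) with $s=0$. This gives

$$\mu'(x)\,\sigma\,|ES_x|\le1+9\beta\sqrt N+ES_x^2/L\le C\beta\sqrt N.$$

Concavity and (12) give $\mu'(x)\ge\{\mu(2x)-\mu(x)\}/x\ge L/2$. Hence $|ES_x|\le C\beta$.

*Density of $S_x$.* By (10), the density of $S_x$ at $s>-\sqrt N$ is

$$\frac xt\,E_t\Big[\frac{\mu(t)-K_n}{\sqrt N}\,\mathbf 1\{K_n\le k\}\Big],\qquad t=x+s\sigma.$$

Fix $s$ and let $(n,x)$ vary so that $\beta\to0$. By (6), $N\to\infty$ and $L\to\infty$, and so $x/t\to1$. By (12), $(k-\mu(t))/\sqrt N\to-s$. Since $\sum_j\pi_j(t)^2\le t=o(N)$, the variance of $K_n$ under $P_t$ is $N(1+o(1))$.

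By Lindeberg's theorem, $(K_n-\mu(t))/\sqrt N$ converges in law to a standard normal variable $Z$, and its second moments are bounded. The density therefore converges to $E[-Z\mathbf 1\{Z\le-s\}]=\phi(s)$. Scheffé's theorem completes the proof of the following lemma.

**Lemma 2.4.** *If $\beta(x)\le1/9$, then*

$$F_n(x)=EF(x+\sigma(x)S_x),\qquad ES_x^4\le C,\qquad|ES_x|\le C\beta(x).$$

*Along every sequence of pairs $(n,x)$ with $\beta(x)\to0$, the density of $S_x$ converges to $\phi$ in $L^1(\mathbb R)$.*

The lemma remains valid if $\gamma$ has atoms, because $T_k$ has a density. For fixed $x>0$ it gives $F_n(x)\to\{F(x)+F(x-)\}/2$. Thus continuity of $\gamma$ is necessary for $\Delta_n\to0$.

### 2.2. Upper bound

#### 2.2.1. $F$ and its chord

For $x>0$ and $s\in\mathbb R$ put

$$a(x)=F(x+\sigma(x))-F(x),\qquad u_x(s)=F(x+s\sigma(x))-F(x)-a(x)s,$$

and again write $N=xL$. Since $\sigma(x)/2\le\sigma(x/2)$, we have

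$$|u_x(s+h)-2u_x(s)+u_x(s-h)|\le B_n\qquad(s\ge-\sqrt N/2,\ 0\le h\le1/2).$$

Apply this at a point $s$ where $|u_x|$ attains its maximum on $[0,1]$, with $h=\min(s,1-s)$. As $u_x(0)=u_x(1)=0$, we find $|u_x|\le B_n$ on $[0,1]$. Moving away from $[0,1]$ in steps of length $1/2$ and summing second differences twice, we obtain $|u_x(s)|\le CB_n(1+s^2)$ for $s\ge-\sqrt N/2$.

For $s<-\sqrt N/2$, (11) gives

$$|u_x(s)|\le F(x)+a(x)|s|\le\omega(1+N)+\omega(1+\sqrt N)|s|\le C\omega(1+s^2).$$

Thus

$$|u_x(s)|\le C(B_n+\omega)(1+s^2)\qquad(x>0,\ s\in\mathbb R).\tag{13}$$

#### 2.2.2. $F_n$ and $F$

For $y>0$ and every interval $I\subset[y,\infty)$,

$$\gamma(I)\le A_n\{1+|I|/d(y)\},\qquad\gamma\{t>y:r(t)\le y\}\le A_n.\tag{14}$$

The first inequality holds because $d$ is increasing. The second holds because $(y,t]\subset(t-d(t),t]$ whenever $r(t)\le y$.

If $\beta(x)\le1/9$, then Lemma 2.4, (13) and (14) give

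$$|F_n(x)-F(x)|\le a(x)|ES_x|+E|u_x(S_x)|\le CA_n\{1+1/\beta(x)\}\beta(x)+C(B_n+\omega)\le C(A_n+B_n).$$

Now let $\beta(x)>1/9$, and put $\tau=9d(x)$, so that $\tau\ge\max\{\sigma(x),1/L\}$. We have

$$|F_n(x)-F(x)|\le\int_{t\le x}P_t(K_n>xL)\,\gamma(dt)+\int_{t>x}P_t(K_n\le xL)\,\gamma(dt).$$

In the first integral put $v=x-t$. If $vL\ge4$, then (8) and (9) bound the integrand by $\exp\{-v^2/(8\sigma(x)^2)\}$. Hence the integrand is always at most $Ce^{-v/\tau}$, and for $t<x/2$ it is at most $Ce^{-xL/32}$. By (11), the range $t<x/2$ contributes at most $C\omega$. By (5) and (14), the set $\{t\in[x/2,x]:v\le j\tau\}$ has mass at most $(1+36j)A_n$. Summing over $j\ge1$ bounds the first integral by $CA_n$.

In the second integral put $v=(r(t)-x)_+$. By (8) and (9), the integrand is at most

$$\exp\Big\{-\frac{v^2}{2(\sigma(x)^2+v/L)}\Big\}\le Ce^{-v/(2\tau)}.$$

By both parts of (14), the set $\{t>x:v\le j\tau\}$ has mass at most $(2+9j)A_n$. So this integral is also at most $CA_n$. Since $F_n=F=0$ on $(-\infty,0]$, we have proved the following.

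**Lemma 2.5.** *We have $\Delta_n\le C(A_n+B_n)$. If $\beta(x)>1/9$, then $|F_n(x)-F(x)|\le CA_n$.*

### 2.3. Lower bound

The function $F_n$ is constant on each interval $[k/L,(k+1)/L)$ and has a jump of size at least $1/n$. Since $F$ is continuous,

$$\omega\le4\Delta_n,\qquad\Delta_n\ge1/(2n).\tag{15}$$

The difficulty is that bias and fluctuation might cancel in $F_n-F$. We first separate the effect of the bias with a test function.

#### 2.3.1. Bias and an exponential test function

Let $y\ge60$ and $\kappa=\lambda(y)/4$, so that $\kappa y\ge6$ and $\kappa\le L/4$. Put

$$W(t)=\min\{1,e^{\kappa(t-y)}\},\qquad\psi(t)=W(t)-E_tW(K_n/L).$$

Since $W$ increases from $0$ to $1$,

$$\int\psi\,d\gamma=\int(F_n-F)\,dW\le\Delta_n.$$

From (8) and the inequality $e^z-1\le z(1+z)$ for $0\le z\le1$, we get

$$\log E_te^{\kappa K_n/L}\le\kappa t+\frac\kappa L\{\kappa t-t\lambda(t)+3\}.\tag{16}$$

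If $t\ge y/2$, then $\lambda(t)\ge2\kappa$, so the last term of (16) is nonpositive. Hence $E_tW(K_n/L)\le W(t)$, that is, $\psi(t)\ge0$.

If $t<y/2$, that term is at most $v=\kappa^2y/L\le\kappa y/4$. Hence

$$-\psi(t)\le e^{-\kappa y/2}(e^v-1)\le ve^{-\kappa y/4}.$$

By (11), $F(y/2)\le\omega yL$. Therefore

$$\int_{t\ge y}\psi\,d\gamma\le\Delta_n+\omega(\kappa y)^2e^{-\kappa y/4}\le C\Delta_n.$$

For $t\ge y$ we have $\psi(t)\ge(1-e^{-\kappa\sigma(y)})\,P_t(K_n/L\le y-\sigma(y))$. Also $\kappa\sigma(y)\ge\beta(y)/8$, and $(1-e^{-z})^{-1}\le1+1/z$ for $z>0$. Thus

$$P\Big(\theta\ge y,\ \frac{K_n}L\le y-\sigma(y)\Big)\le C\Delta_n\{1+1/\beta(y)\}\qquad(y\ge60).\tag{17}$$

We now deduce that, for all $z>0$,

$$\gamma(J_z)\le C\Delta_n\{1+1/\beta(z)\},\qquad J_z=\{t>0:\ t\ge z-\sigma(z),\ r(t)\le z+\sigma(z)\}.\tag{18}$$

First let $z\ge z_0$, where $z_0\ge120$ is a sufficiently large absolute constant, and put $N=zL\ge z_0$. The points $y_1=z-\sigma(z)$ and $y_2=z+5\sigma(z)$ lie in $[z/2,2z]$. We split $J_z$ at $y_2$.

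For $t\ge1$ we have $1-\pi_j(t)\ge(1+1/j)^{-t}$. So the $j$-th Bernoulli variable is stochastically dominated by a Poisson variable $\mathrm{Po}(t\log(1+1/j))$, and $K_n-1$ is dominated by $\mathrm{Po}(tL)$. For $t\in[y_1,y_2]$ it follows that

$$P_t(K_n/L\le y_1-\sigma(y_1))\ge P\big(\mathrm{Po}(N+5\sqrt N)\le N-2\sqrt N-1\big)\ge\Phi(-7)/2,$$

where the last step holds for large $z_0$ by the central limit theorem.

For $t\in J_z$ with $t\ge y_2$, (8) shows that the mean and variance of $K_n$ under $P_t$ are at most $N+\sqrt N+2$. On the other hand,

$$L\{y_2-\sigma(y_2)\}=N+5\sqrt N-(N+5\sqrt N)^{1/2}.$$

For large $z_0$, Chebyshev's inequality gives $P_t(K_n/L\le y_2-\sigma(y_2))\ge1/2$. Applying (17) at $y_1$ and at $y_2$, and using (5), we obtain (18) for $z\ge z_0$.

Next let $z<z_0$. If $\sqrt n/2\le z_0+\sqrt{z_0}$, then $n$ is bounded and (18) follows from (15). Otherwise (6) shows that every $t\in J_z$ satisfies $t\le2r(t)\le C$. Hence

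$$t=r(t)+t\lambda(t)/L\le z+\sigma(z)+C/L.$$

By (11), $\gamma(J_z)\le C\omega\{1+L\sigma(z)\}$, and $L\sigma(z)=Ld(z)/\beta(z)\le C/\beta(z)$. This proves (18).

Finally, $[x-\sigma(x),x+\sigma(x)]\cap(0,\infty)\subset J_x$ and $[r(x),x]\subset J_{r(x)}$, while $[x-d(x),r(x)]$ has length $1/L$. Combining (7), (15) and (18), we reach the following.

**Lemma 2.6.** *For every $x>0$,*

$$\gamma([x-\sigma(x),x+\sigma(x)])+\gamma([x-d(x),x])\le C\Delta_n\{1+1/\beta(x)\}.$$

*In particular, $a(x)\beta(x)\le C\Delta_n$ whenever $\beta(x)\le1$.*

#### 2.3.2. Normal limit and second differences

We show that $B_n\le C\Delta_n$. In approximation theory such estimates are called strong converse inequalities; see Totik (1994) for Bernstein polynomials. We use rescaling followed by a Liouville theorem, a device familiar from elliptic regularity (for example, Simon (1997)).

Suppose that no such $C$ exists. Then there are pairs $(n_i,\gamma_i)$ along which $\Delta/B\to0$, where $\Delta$ and $B$ denote the corresponding values of $\Delta_n$ and $B_n$. Choose $x_i>0$ and $h_i\in[0,1]$ such that $U_i=u_{x_i}/B$ satisfies

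$$|U_i(h_i)-2U_i(0)+U_i(-h_i)|\ge1/2.\tag{19}$$

Then $B/2\le\gamma_i([x_i-\sigma(x_i),x_i+\sigma(x_i)])$, so Lemma 2.6 forces $\beta(x_i)\to0$. By (13) and (15), $|U_i(s)|\le C(1+s^2)$ for all large $i$.

Let $(s_i)$ be any bounded sequence, and put $x_i'=x_i+s_i\sigma(x_i)$. By (5) and (6), $x_i'/x_i\to1$, and $\beta(x_i')\le4\beta(x_i)$ for large $i$. Put $Z_i=S_{x_i'}\,\sigma(x_i')/\sigma(x_i)$. Lemma 2.4 at the point $x_i'$ gives

$$\big|a(x_i)EZ_i+B\{EU_i(s_i+Z_i)-U_i(s_i)\}\big|\le\Delta.$$

By Lemmas 2.4 and 2.6, $|a(x_i)EZ_i|\le Ca(x_i)\beta(x_i)\le C\Delta$. Consequently

$$EU_i(s_i+Z_i)-U_i(s_i)\to0.$$

The density $g_i$ of $Z_i$ tends to $\phi$ in $L^1$, and $EZ_i^4$ is bounded. By the Cauchy–Schwarz inequality, $\int(1+z^2)|g_i(z)-\phi(z)|\,dz\to0$. Hence $(U_i*\phi)(s_i)-U_i(s_i)\to0$. Since $(s_i)$ was arbitrary, $U_i*\phi-U_i\to0$ locally uniformly.

The functions $U_i*\phi$ and their derivatives $U_i*\phi'$ are locally bounded, uniformly in $i$. By the Arzelà–Ascoli theorem, along a subsequence $U_i*\phi$, and therefore $U_i$, converges locally uniformly to a continuous function $U$. It satisfies $|U(s)|\le C(1+s^2)$ and, by dominated convergence, $U=U*\phi$.

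Taking Fourier transforms of tempered distributions gives $(1-e^{-\zeta^2/2})\widehat U=0$. So $\widehat U$ is supported at the origin and $U$ is a polynomial, of degree at most two by its growth. Convolution with $\phi$ fixes affine functions and sends $s^2$ to $s^2+1$. Hence $U$ is affine, which contradicts (19). This proves $B_n\le C\Delta_n$.

It remains to bound $A_n$. If $\beta(x)\ge1$, Lemma 2.6 gives $F(x)-F(x-d(x))\le C\Delta_n$. If $\beta(x)<1$, then Lemma 2.6, (13) and (15) give

$$F(x)-F(x-d(x))=a(x)\beta(x)-u_x(-\beta(x))\le C(\Delta_n+B_n+\omega)\le C\Delta_n.$$

**Lemma 2.7.** *We have $A_n+B_n\le C\Delta_n$.*

Lemmas 2.5 and 2.7 prove Proposition 2.1.

### 2.4. Bounded density and a moment condition

We prove Proposition 2.2. Put

$$\alpha=\frac1{2p+1},\qquad\delta=L^{-p\alpha},\qquad D=R-R_0.$$

Then $\delta^2=L^{\alpha-1}$ and $1/L=o(\delta)$. At $x=\xi L^\alpha$ we have $\sigma(x)=\sqrt\xi\,\delta$ and $x^{-p}=\xi^{-p}\delta$. For a standard normal variable $Z$ and $\xi>0$ define

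$$H(\xi)=E\min\{M\sqrt\xi\,Z_+,\ D\xi^{-p}\}.$$

With $w=D/(M\xi^{p+1/2})$, this equals $(M^{2p}D)^\alpha w^{-\alpha}\int_0^w(1-\Phi(s))\,ds$. It tends to zero as $w\to0$ and as $w\to\infty$. So $H$ attains its maximum, which is the right-hand side of (3).

#### 2.4.1. Upper estimates

First, $A_n=o(\delta)$ uniformly on $\mathcal G$. To see this, put $x_*=L^\alpha\log L$. For $x\le x_*$,

$$F(x)-F(x-d(x))\le Md(x_*)=O(\delta^2\log^2L).$$

For $x>x_*$ and large $n$, (6) and Markov's inequality bound the same difference by $M/L+R(2/x_*)^p=o(\delta)$. By Lemma 2.5, we may therefore restrict attention to points with $\beta(x)\le1/9$.

Consider any sequence of triples $(n,\gamma,x)$ with $n\to\infty$, $\gamma\in\mathcal G$ and $\beta(x)\le1/9$. Write $\sigma=\sigma(x)$, $S=S_x$ and

$$e=F_n(x)-F(x)=E\{F(x+\sigma S)-F(x)\}.$$

Passing to a subsequence, we may assume that $x/L^\alpha\to\xi\in[0,\infty]$.

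If $\xi=0$, then $|e|\le M\sigma E|S|=o(\delta)$. If $\xi=\infty$, then

$$|e|\le1-F(x/2)+P(\sigma S<-x/2)\le R(2/x)^p+C/(xL)=o(\delta).$$

Let $0<\xi<\infty$. Since $\alpha<1$, we have $\beta(x)\to0$, so $S$ converges in law to $Z$. Fix $b>0$ and put $q=\gamma([x-b\sigma,x+b\sigma])$. Then $q\le2bM\sigma\to0$. The remaining mass $1-q$ has density at most $M$, so it contributes at least

$$\int_0^{(1-q)/M}Mt^p\,dt=R_0(1-q)^{p+1}$$

to $E\theta^p$. Thus $q(x-b\sigma)^p\le D+o(1)$, that is, $\limsup q/\delta\le D\xi^{-p}$. For either sign,

$$\pm e\le E\min\{M\sigma(\pm S)_+,\,q\}+M\sigma E[|S|\mathbf 1\{|S|>b\}].\tag{20}$$

The last expectation is at most $Cb^{-3}$. Letting $n\to\infty$ and then $b\to\infty$, we obtain $\limsup|e|/\delta\le H(\xi)$. This proves the upper bound in (3).

A fixed $\gamma$ as in (ii) belongs to some class $\mathcal G$, so the same argument applies. In the case $0<\xi<\infty$ we now have $q\le1-F(x/2)=o(x^{-p})=o(\delta)$. So (20) gives $e=o(\delta)$ in this case too, which proves (ii).

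#### 2.4.2. Extremal distributions

Let $\xi$ maximize $H$, and put $x=\xi L^\alpha$ and $q=D(x+1)^{-p}$. For large $n$, let $\gamma$ have density $M$ on $(0,(1-q)/M]\cup[x,x+q/M]$ and zero elsewhere. Then $E\theta^p\le R_0+q(x+1)^p=R$, so $\gamma\in\mathcal G$. Moreover,

$$F(x+\sigma S)-F(x)=\min\{M\sigma S_+,q\}$$

unless $x+\sigma S<1/M$, an event of probability $O(1/L)$. By Lemma 2.4, $\{F_n(x)-F(x)\}/\delta\to H(\xi)$. This completes the proof of (i).

For (iii), choose $n_1<n_2<\cdots$ such that $\varepsilon_{n_i}\le4^{-i}$ and the points $x_i=(\log n_i)^\alpha$ satisfy $x_1\ge3$ and $x_{i+1}\ge x_i+2$. Put $\delta_i=x_i^{-p}$. Give $\gamma$ density one on each interval $[x_i,x_i+2^{-i}\delta_i]$, and spread the remaining mass uniformly on $[1,2]$. The density is at most one, and $E\theta^p\le2^{p+1}$.

For $n=n_i$ we have $\sigma(x_i)=\delta_i$, and the second difference of $F$ at $x_i$ with this step equals $2^{-i}\delta_i$. By Proposition 2.1,

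$$\Delta_{n_i}/(\varepsilon_{n_i}\delta_i)\ge2^i/C\to\infty.$$

This proves (iii).

### 2.5. The rate $1/\log n$ and examples

We prove Corollary 2.3; constants may now depend on $\gamma$. By (11) and (15), $F(x)\le4\Delta_n(1+xL)$ for every $x>0$. Hence $\liminf L\Delta_n>0$.

Suppose that $\gamma$ has a density $f$. The interval $[r(x),x]$ has length at most $x\log(1+x)/L$. By (6), it lies in $[x/2,x]$ or in $[\sqrt n/2,\infty)$. Therefore

$$A_n\le\omega+\frac4L\operatorname*{ess\,sup}_{x>0}\,x\log(1+x)f(x)+1-F(\sqrt n/2).\tag{21}$$

If $f$ is locally Lipschitz, use Taylor's formula for $x\ge4/L$, where $\sigma(x)\le x/2$. For $x<4/L$ use $x+\sigma(x)\le6/L$. This gives

$$B_n\le F(6/L)+\frac2L\operatorname*{ess\,sup}_{x\ge2/L}\,x|f'(x)|.\tag{22}$$

By (2), (21) and (22), boundedness of the functions (4) implies $\Delta_n=O(1/L)$.

Conversely, let $\Delta_n=O(1/L)$. By (2), $\omega$, $A_n$ and $B_n$ are $O(1/L)$. Letting $n\to\infty$ in (11) shows that $F$ is Lipschitz. Fix $y>0$ and put $h=\sqrt{y/L}$. Then

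$$h^{-2}|F(x+h)-2F(x)+F(x-h)|\le C/y\qquad(x\ge y).$$

Letting $n\to\infty$ gives $|F''|\le C/y$ on $(y,\infty)$ in the sense of distributions. Thus $f=F'$ is locally Lipschitz and $xf'(x)$ is essentially bounded. For fixed $x$,

$$L\{F(x)-F(x-d(x))\}\to\{1+x\log(1+x)\}f(x),$$

so the first function in (4) is bounded. Finally, $F_n(n)=1$ gives $1-F(n)\le\Delta_n$, and by monotonicity the third function is bounded. This proves Corollary 2.3.

We close with four examples, writing $\asymp$ for equality of order as $n\to\infty$.

(I) For the Rayleigh and triangular distributions considered by Yamato (2012), and for gamma distributions with shape $\nu\ge1$, Corollary 2.3 gives $\Delta_n\asymp1/\log n$. This covers all the examples in that paper.

(II) For a gamma distribution with shape $\nu<1$, we have $\omega=F(1/L)\asymp L^{-\nu}$ and $x|f'(x)|\le Cx^{\nu-1}$. By (2), (21) and (22), $\Delta_n\asymp\log^{-\nu}n$. The exponent $\min(1,\nu)$ agrees with that of Adell and de la Cal (1994) for the negative binomial distribution.

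(III) For the uniform distribution on $(0,1)$, we have $A_n=O(1/L)$, while the corner of $F$ at $1$ gives $B_n\asymp L^{-1/2}$. Hence $\Delta_n\asymp\log^{-1/2}n$, and $B_n$ cannot be dropped from (2).

(IV) Let $1-F(x)=\log^{-\nu}(e+x)$ for $x\ge0$, with $0<\nu<1$. Then $\omega$ and $B_n$ are $O(1/L)$. Nevertheless (2), (21) and $\Delta_n\ge1-F(n)$ give $\Delta_n\asymp\log^{-\nu}n$. So smoothness and lattice spacing do not determine the rate, and the bias in $A_n$ is indispensable.

The constant in the lower bound of (2) comes from a compactness argument, and we have not computed a numerical value for it.

## References

Adell, J. A. and de la Cal, J. (1993). On the uniform convergence of normalized Poisson mixtures to their mixing distribution. *Statist. Probab. Lett.* **18**, 227–232.

Adell, J. A. and de la Cal, J. (1994). Approximating gamma distributions by normalized negative binomial distributions. *J. Appl. Probab.* **31**, 391–400.

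Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2**, 1152–1174.

Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness.* New York: Springer.

Dolera, E. and Favaro, S. (2020a). Rates of convergence in de Finetti's representation theorem, and Hausdorff moment problem. *Bernoulli* **26**, 1294–1322.

Dolera, E. and Favaro, S. (2020b). A Berry–Esseen theorem for Pitman's $\alpha$-diversity. *Ann. Appl. Probab.* **30**, 847–869.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1**, 705–711.

Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5**, 391–407.

Totik, V. (1994). Approximation by Bernstein polynomials. *Amer. J. Math.* **116**, 995–1018.

Tsukuda, K. (2019). Error bounds for the normal approximation to the length of a Ewens partition. arXiv:1904.01729.

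Yamato, H. (2012). Asymptotic distribution of number of distinct observations among a sample from mixture of Dirichlet processes. *Bull. Inform. Cybernet.* **44**, 41–47.

Yamato, H. (2013). Edgeworth expansions for the number of distinct components associated with the Ewens sampling formula. *J. Japan Statist. Soc.* **43**, 17–28.
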